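# Strategic Learning with Patient Players: Markov Equilibria of Two-State Brownian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players with finitely many actions and arbitrary pay-off externalities learn about a binary state from public Brownian signals. The precision of the signals depends on their actions and is never zero. We find the limit, as the discount rate vanishes, of the set of pay-offs of approximate stationary Markov-perfect equilibria. It can lie far from the full-information Nash pay-offs, because the belief acts as a clock whose speed the players control. For almost every symmetric game we find the limit for exact symmetric equilibria. It is an interval whose ends come from one-shot games in which information is taxed or subsidized. Finally, for almost every game, and for the game of Bolton and Harris (2000), every profile produced by their undiscounted method is a limit of exact discounted equilibria. In these games the method accounts for all equilibrium pay-offs, to first order in the discount rate, when our limit set is a single point.

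## 1. Introduction

Bolton and Harris (2000) study strategic experimentation among players who do not discount the future. Each player chooses between a safe and a risky action, all outcomes are public, and a background signal guarantees that the truth is eventually learned. A player maximizes the expected integral of the difference between her flow pay-off and her full-information pay-off. Since the players affect only the speed at which the common belief moves, the Bellman equation can be divided by that speed, and the value function then drops out of best responses. The dynamic game becomes a family of one-shot games, one for each belief, and its equilibria can be listed.

Bolton and Harris justify their objective by sending the discount rate to zero with strategies held fixed. They close by suggesting that the method should work well beyond their model. Equilibrium strategies vary with the discount rate, however, and so two questions remain. Do the undiscounted equilibria describe what patient players do? If in some games they do not, what does?

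In this paper, we take up these questions for games with finitely many actions, two states, public Brownian learning and background information. Pay-offs, and the way in which actions affect the speed of learning, are otherwise arbitrary. There are three main results.

First, we associate with each state $\theta$ a set $K_\theta$, defined by a differential inclusion built from one-shot games. At prior $p$, all limits of Markov equilibrium pay-offs lie in $(1-p)K_0+pK_1$. Conversely, every point of this set is approached by Markov profiles in which the gain from deviating, at any belief, is at most a constant times the discount rate (Theorem 6).

Secondly, for almost every symmetric game, the pay-offs of exact symmetric equilibria converge to an explicit interval (Theorem 9). Its upper end is obtained, state by state, from the best symmetric equilibrium of a one-shot game in which information is taxed and the revenue is burned. Its lower end comes from the worst such equilibrium when information is subsidized. If the risky action of Bolton and Harris harms the other players enough, this interval is non-degenerate, although each player has a strictly dominant action in each state.

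Thirdly, we examine the undiscounted method itself. In almost every game, and in the game of Bolton and Harris, each profile that it produces is a limit of exact discounted equilibria (Theorem 14). If in addition $K_0$ and $K_1$ are single points, it gives the whole equilibrium pay-off set to first order in the discount rate (Theorem 15). This is so in their game. On the other hand, there is an open set of games in almost all of which the method misses exact equilibria (Proposition 16).

The additional equilibria can be understood as follows. With discount rate $r$, the players become nearly certain of the state long before time $1/r$. The log-odds of the belief nevertheless keep drifting, at a speed that depends on the actions. They form a public clock on which a Markov strategy may condition. If cooperation is to stop when the clock reaches a given reading, an action that speeds up the clock carries a penalty. The undiscounted method replaces continuation values by full-information values, and so leaves this penalty out.

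The closest later work is Keller and Rady (2020). They extend the symmetric undiscounted equilibrium to Lévy pay-offs and many states, with purely informational externalities. The undiscounted criterion is also used by Bergemann and Välimäki (1997, 2002) and by Harris (1988, 1993), whose working papers we know only at second hand. Dutta (1991) treats vanishing discounting for a single decision maker, and Dutta and Sundaram (1992) for a class of growth games. Wiseman (2005) and Hörner, Klein and Rady (2022) sustain cooperation in learning games with strategies that respond to past actions. Here strategies respond only to the belief. The set $K_\theta$ is a viability kernel in the sense of Aubin (1991), and plays the part of the largest self-generating set of Abreu, Pearce and Stacchetti (1990). The formula for symmetric games parallels those of Abreu, Milgrom and Pearce (1991) and Fudenberg and Levine (1994) for repeated games with imperfect monitoring.

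## 2. The Model

There are $N\ge 2$ players, and player $i$ has a finite action set $A_i$. The state $\theta\in\{0,1\}$ is fixed and unknown. When the profile $a$ is played, player $i$'s expected flow pay-off is $f_i(a,\theta)$. Actions are observed. Everything that is learned about $\theta$, from pay-offs or otherwise, is contained in a public signal $dY=\mu(a,\theta)\,dt+dZ$, where $Z$ is a standard vector Brownian motion. Define the *speed of learning* by
$$X(a)=|\mu(a,1)-\mu(a,0)|^2 .$$
Background information means that $X(a)>0$ for all $a$. Let $\underline X$ and $\overline X$ be the least and greatest values of $X$, and let $M$ be the greatest value of $|f_i(a,\theta)|$.

Let $p$ be the probability that $\theta=1$, and put $f(a,p)=(1-p)f(a,0)+pf(a,1)$. Extend $f$ and $X$ multilinearly to mixed profiles $\alpha$. As in Bolton and Harris (1999, 2000), $dp$ has mean $0$ and variance $X(\alpha)p^2(1-p)^2dt$.

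Their game will be called the *experimentation game*. With the safe pay-off normalized to $0$ and a suitable unit of time, it has $A_i=\{0,1\}$ and
$$f_i(a,p)=a_i\,m(p),\qquad m(p)=(1-p)l+ph,\qquad X(a)=x_0+\textstyle\sum_j a_j ,$$
where $l<0<h$ and $x_0>0$.

A *Markov strategy* is a Borel function $\xi_i:(0,1)\to\Delta(A_i)$. For each Markov profile and each prior, the belief process is unique in law, stays in $(0,1)$ and spends no time in Lebesgue-null sets (Karatzas and Shreve 1988, Section 5.5). Player $i$'s pay-off is
$$g_i(\xi,p)=\mathbb E\int_0^\infty re^{-rt}f_i(\xi(p_t),p_t)\,dt .$$

**Definition 1.** The Markov profile $\xi$ is an *$\varepsilon$-equilibrium* iff $g_i(\xi_i',\xi_{-i},p)\le g_i(\xi,p)+\varepsilon$ for all $i$, all Markov strategies $\xi_i'$ and all $p\in(0,1)$. A $0$-equilibrium is an *(exact) equilibrium*. The set of pay-off vectors of $\varepsilon$-equilibria at prior $p$ is $V(r,\varepsilon,p)$.

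We use the notation
$$Lu=\tfrac12p^2(1-p)^2u'',\qquad z=\log\frac p{1-p},\qquad \pi=\min\{p,1-p\},\qquad \rho=\sqrt{p(1-p)} .$$
Differential equations are understood to hold almost everywhere. The letter $C$ denotes constants that do not depend on $r$ and may change from line to line.

Let $\mathcal W$ be the set of bounded functions $u$ on $(0,1)$ such that $u'$ is locally absolutely continuous and $Lu$ is bounded. For $u\in\mathcal W$, Itô's formula gives
$$g_i(\xi,p)-u(p)=\mathbb E\int_0^\infty e^{-rt}\big[r(f_i(\xi,\cdot)-u)+X(\xi)Lu\big](p_t)\,dt. \tag{1}$$
Also $\pi\le\rho$ and $L\rho=-\rho/8$. Hence, under every profile,
$$\mathbb E\int_0^\infty\rho(p_t)\,dt\le 8\rho(p)/\underline X . \tag{2}$$

## 3. Characterization of Best Responses

For $p\in[0,1]$ and $v\in\mathbb R^N$, define the *price of information* by
$$b_i(\alpha,p,v)=\frac{v_i-f_i(\alpha,p)}{X(\alpha)} .$$
Let $E(p,v)$ be the set of mixed profiles in which each player $i$ minimizes $b_i$, given the actions of the others. Let $B(p,v)$ be the corresponding set of price vectors. Thus $\alpha\in E(p,v)$, with price $b$, iff
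$$f_i(a_i,\alpha_{-i},p)+b_iX(a_i,\alpha_{-i})\le v_i\quad\text{for all } i,a_i,\quad\text{with equality if }\alpha_i(a_i)>0. \tag{3}$$
That is, $\alpha$ is a Nash equilibrium of the one-shot game in which player $i$ is paid $b_i$ per unit of public information, and $v$ is the pay-off including this payment.

The correspondence $E$ has closed graph. It also has non-empty values. To see this, let $\varphi_i(a_i)$ be the positive part of the left side of (3) minus $v_i$, with $b=b(\alpha,p,v)$. As in Nash (1951), $E(p,v)$ is the set of fixed points of the continuous map
$$\alpha_i\mapsto\frac{\alpha_i+\varphi_i}{1+\sum_{a_i}\varphi_i(a_i)} . \tag{4}$$

Now fix a Markov profile $\xi$. Let $u_i=g_i(\xi,\cdot)$, let $w_i$ be player $i$'s best-response value, and put
$$H_i(p,y)=\min_{a_i}\frac{y-f_i(a_i,\xi_{-i}(p),p)}{X(a_i,\xi_{-i}(p))} .$$
The division by the speed in Lemma 10 of Bolton and Harris (2000) then takes the following form.

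**Proposition 2.** *The functions $u_i$ and $w_i$ are the unique solutions in $\mathcal W$ of*
$$Lu_i=r\,b_i(\xi(p),p,u),\qquad Lw_i=rH_i(p,w_i).$$
*The profile $\xi$ is an equilibrium iff $\xi(p)\in E(p,u(p))$ for almost all $p$.*

*Proof.* Each equation has the form $Ly=rH(p,y)$, where the slope of $H$ in $y$ lies in $[1/\overline X,1/\underline X]$. Put $\lambda=r/\underline X$. The resolvent $(\lambda-L)^{-1}$ of the unit-speed belief process maps bounded Borel functions into $\mathcal W$ and has norm $1/\lambda$. Hence $y\mapsto(\lambda-L)^{-1}(\lambda y-rH(\cdot,y))$ is a contraction, and a solution exists.

By (1), any solution of the first equation is the pay-off. For any solution of the second, the integrand in (1) is non-positive for every strategy of player $i$, and zero for a strategy that attains the minimum in $H_i$. So it is the best-response value. Finally, $u_i=w_i$ iff $u_i$ solves the second equation, that is, iff $b_i(\xi,p,u)=H_i(p,u_i)$ almost everywhere. ∎

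## 4. The Belief as a Clock

In state $\theta$, the log-odds move outwards at the average rate $X/2$. The natural reading of the clock is therefore $x=2r|z|$. For $x\ge0$, let $p_\theta(x)$ be the belief with log-odds $(2\theta-1)x/(2r)$. At this belief $\pi\le e^{-x/(2r)}$.

Suppose that $u'$ is locally absolutely continuous, and that $Lu=r\beta$ with $|\beta|\le\Lambda$. Let $\ell$ be the tangent line of $u$ at $p=\frac12$, and put
$$y_\theta(x)=\ell(\theta)+(u-\ell)(p_\theta(x)).$$
Then:

**Lemma 3.**

(i) $|u'-\ell'|\le 8\Lambda r/\pi$ *and* $|u-\ell|\le8\Lambda r|z|$;

(ii) $|y_\theta'|\le4\Lambda$ *and* $|u(p_\theta(x))-y_\theta(x)|=|\ell'|\,\pi$;

(iii) $\big|y_\theta(x)-\ell(\theta)-\int_0^x\beta(p_\theta(s))\,ds\big|\le24\Lambda r$ *for all* $x\ge0$.

In other words, for small $r$ a pay-off function is nearly linear at ordinary beliefs. At extreme beliefs, its rate of change along the clock is on average the price of information.

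*Proof.* We have $|u''|\le8\Lambda r/\pi^2$. Integrating from $\frac12$ gives the first bound in (i). Since $dp/dz\le\pi$, it follows that $|d(u-\ell)/dz|\le8\Lambda r$. This gives the rest of (i) and the bound on $y_\theta'$. The identity in (ii) follows from the definition of $y_\theta$.

In log-odds, $L=\frac12\partial_z^2+(p-\frac12)\partial_z$. Hence
$$2r\,y_\theta''+(1-2\pi)\,y_\theta'=\beta,\qquad y_\theta(0)=\ell(\theta),\quad y_\theta'(0)=0 .$$
Integrate, and use $|y_\theta'|\le4\Lambda$ and $\int_0^\infty\pi\,dx\le2r$, to obtain (iii). ∎

By (i) applied at $p=\frac14$ and $p=\frac12$, a uniform bound on $u$ gives a uniform bound on $\ell$ and $\ell'$ for $r\le1$.

## 5. Characterization of Limit Pay-offs

Lemma 3 suggests the following definition.

**Definition 4.** A *$\theta$-path* is a bounded Lipschitz function $v:[0,\infty)\to\mathbb R^N$ such that
$$v'(x)\in\operatorname{co}B(\theta,v(x))\quad\text{for almost all }x .$$
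The set of starting points of $\theta$-paths is $K_\theta$, and $K(p)=(1-p)K_0+pK_1$.

**Lemma 5.** *The set $K_\theta$ contains the Nash pay-offs of the game $f(\cdot,\theta)$. Each of its points is feasible and individually rational in that game. Every $\theta$-path stays in $K_\theta$.*

*Proof.* At a Nash pay-off $v$ we have $0\in B(\theta,v)$, so the constant path will do. The last assertion holds because a shift of a path is a path.

Suppose that $\lambda\cdot v$ exceeds $\max_a\lambda\cdot f(a,\theta)$ by $\delta>0$. Then $\lambda\cdot b\ge\delta/\overline X$ for all $b\in B(\theta,v)$, so a solution starting at $v$ is unbounded. Suppose instead that $v_i$ falls short of player $i$'s minmax by $\delta>0$. Then (3) gives $b_i\le-\delta/\overline X$, with the same consequence. ∎

In particular, $K_\theta$ is a single point if each player's pay-off depends only on her own action, as in the experimentation game.

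**Theorem 6.** *In every game:*

(i) *If $r_n\to0$, $\varepsilon_n\to0$ and $u^n$ is the pay-off function of an $\varepsilon_n$-equilibrium at discount rate $r_n$, then*
$$\sup_{p\in(0,1)}\operatorname{dist}\big(u^n(p),K(p)\big)\to0 .$$

(ii) *There is a constant $C$ such that, for all $r\le1$, $v_0\in K_0$ and $v_1\in K_1$, some $Cr$-equilibrium has a pay-off function $u$ with*
$$|u(p)-(1-p)v_0-pv_1|\le Cr(1+|z|)\quad\text{for all }p .$$

*Consequently, if $\varepsilon(r)\to0$ and $\varepsilon(r)\ge Cr$, then $V(r,\varepsilon(r),p)\to K(p)$ in the Hausdorff distance for every $p\in(0,1)$.*

Part (i) applies in particular to exact equilibria. In part (ii), the total unnormalized gain from any deviation stays bounded as the players become patient.

*Proof.* (i) Let $\xi^n$ be the profiles, and let $w^n$ and $H^n$ be the associated objects of Section 3. By Proposition 2, Lemma 3 applies to $u^n$ and to $w^n$ with a common $\Lambda$. Let $\ell^n$ and $y^n_\theta$ be the functions associated with $u^n$. We claim that
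$$\operatorname{dist}\big(y^n_\theta(x_n),K_\theta\big)\to0\quad\text{for every sequence }x_n\ge0. \tag{5}$$

By Lemma 3(ii), we may assume that $y_\theta^n(x_n+\cdot)$ converges locally uniformly to a bounded Lipschitz function $v$. Put $q_n(x)=p_\theta(x_n+x)$. For $x>0$ we have $q_n(x)\to\theta$ and $u^n(q_n(x))\to v(x)$. Since $0\le w^n_i-u^n_i\le\varepsilon_n$, we also have $w^n(q_n(x))\to v(x)$.

Put $\beta^n=b(\xi^n(q_n),q_n,u^n(q_n))$. Lemma 3(iii) shows that $\beta^n_i$ and $H_i^n(q_n,w^n_i(q_n))$ both converge weak\* to $v_i'$. Replacing $w_i^n$ by $u^n_i$ changes the latter by at most $\varepsilon_n/\underline X$. Hence
$$\beta^n_i-H^n_i(q_n,u_i^n(q_n))$$
converges weak\* to zero. This function is non-negative. It therefore converges to zero in $L^1_{\rm loc}$, and almost everywhere along a subsequence.

At any $x>0$ where it converges to zero for all $i$, every cluster point of $\xi^n(q_n(x))$ lies in $E(\theta,v(x))$. So, for every vector $\lambda$,
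$$\limsup_n\lambda\cdot\beta^n(x)\le\max\{\lambda\cdot b: b\in B(\theta,v(x))\}.$$
By Fatou's lemma, $\lambda\cdot v'(x)$ obeys the same bound almost everywhere. Using a countable dense set of $\lambda$, we conclude that $v$ is a $\theta$-path. This proves (5).

Now let $p_n\to p\in[0,1]$. If $p$ is interior, then $u^n(p_n)-\ell^n(p_n)\to0$ by Lemma 3(i), and (5) with $x_n=0$ shows that $\ell^n(\theta)$ approaches $K_\theta$ for both $\theta$. If $p=\theta$, choose $x_n$ with $p_\theta(x_n)=p_n$, and use (5) and Lemma 3(ii). In both cases $\operatorname{dist}(u^n(p_n),K(p_n))\to0$.

(ii) Let $v_\theta(\cdot)$ be a $\theta$-path starting at $v_\theta$. By Lemma 5, its values and derivatives are bounded by constants that depend only on the game. A bounded Borel correspondence and its convex hull have the same integral (Aumann 1965). Hence there is a Borel selection $\alpha_\theta(x)\in E(\theta,v_\theta(x))$ whose price $\beta_\theta(x)$ has the same integral as $v_\theta'$ over each interval $[kr,(k+1)r]$.

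Put $\xi(p_\theta(x))=\alpha_\theta(x)$ and $\beta(p_\theta(x))=\beta_\theta(x)$. Let $U$ solve $LU=r\beta$, with tangent $\ell(p)=(1-p)v_0+pv_1$ at $\frac12$. By Lemma 3(ii) and (iii),
$$|U(p_\theta(x))-v_\theta(x)|\le C(r+\rho).$$
In particular, $U_i\in\mathcal W$. Combining this bound with (3) at $(\theta,v_\theta(x))$, we get
$$f_i(a_i,\xi_{-i}(p),p)-U_i(p)+X(a_i,\xi_{-i}(p))\,\beta_i(p)\le C(r+\rho)$$
for all $a_i$. With $\xi_i(p)$ in place of $a_i$, the left side is also at least $-C(r+\rho)$.

By (1) and (2), no strategy gives player $i$ more than $U_i+Cr$, and $\xi_i$ gives her at least $U_i-Cr$. Lemma 3(i) completes the proof. ∎

## 6. Symmetric Games

Suppose now that the players have a common action set $A$, and that $f$ and $X$ are invariant under relabelling of the players. Write $f(a,\alpha,p)$ and $X(a,\alpha)$ for a player's pay-off and the speed when she plays $a$ and every other player plays $\alpha\in\Delta(A)$. In this section, pay-offs and prices are scalars.

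Call $(\alpha,b,v)$ a *solution at $p$*, with price $b$ and level $v$, if
$$F_a:=f(a,\alpha,p)+bX(a,\alpha)-v\le0\quad\text{for all }a,$$
with equality on the support $A'$ of $\alpha$. Call it *non-singular* if the other inequalities are strict and the Jacobian of $(F_a)_{a\in A'}$ with respect to $(\alpha,b)\in\Delta(A')\times\mathbb R$ is invertible. Define
$$v_\theta^+=\max\{v:(\alpha,b,v)\text{ is a solution at }\theta,\ b\le0\},$$
$$v_\theta^-=\min\{v:(\alpha,b,v)\text{ is a solution at }\theta,\ b\ge0\}.$$
Thus $v_\theta^+$ is the best symmetric equilibrium pay-off, net of tax, over all taxes on information. Similarly $v^-_\theta$ is the worst, including the subsidy, over all subsidies. A symmetric Nash equilibrium is a solution with $b=0$, so $-M\le v_\theta^-\le v_\theta^+\le M$.

**Definition 7.** A symmetric game is *non-degenerate* iff:

(S1) for all but finitely many $p$, there are finitely many solutions at each level; and

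(S2) for each $\theta$, $v_\theta^+$ is a limit of levels of non-singular solutions at $\theta$ with $b<0$, and $v_\theta^-$ is a limit of levels of non-singular solutions at $\theta$ with $b>0$.

**Lemma 8.** *For every symmetric $X$, Lebesgue-almost every symmetric $f$ is non-degenerate.*

*Proof.* Let $\Gamma$ denote a symmetric one-shot pay-off function, used in place of $f(\cdot,p)$, and fix a support $A'$. Consider the semi-algebraic set of $(\Gamma,\alpha,b,v)$ for which $\alpha$ has support $A'$, $F_a=0$ on $A'$, and the Jacobian is singular. If $|A'|=1$ it is empty, because $X>0$.

Otherwise, fix $(\alpha,b,v)$. The values and first derivatives at $\alpha$ of the functions $\Gamma(a,\cdot)$ can be varied freely, since any affine function can be added to each of them. The column of the Jacobian that belongs to $b$ is non-zero. The conditions therefore have codimension at least $|A'|+1$ in $\Gamma$, and this is the number of variables in $(\alpha,b,v)$.

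Hence there is a non-zero polynomial $Q$ such that, whenever $Q(\Gamma)\ne0$, only finitely many solutions have a singular Jacobian. At a given level, the remaining solutions are isolated among those with the same support, and a discrete semi-algebraic set is finite. For almost every $f$, the polynomial $p\mapsto Q(f(\cdot,p))$ is non-zero at $0$ and $1$. It then has finitely many zeros, which gives (S1).

For (S2), add a constant $k_a$ to the pay-off from each action $a$ in state $\theta$. For $A'\subseteq A''\subseteq A$, regard $(F_a)_{a\in A''}$ as a function of $(\alpha,b,v)$, where $\alpha$ has support $A'$. By Sard's theorem, for almost every $k$, zero is a regular value of each of these functions and of its restriction to $b=0$.

Take any solution. Let $A'$ be its support and put $A''=\{a:F_a=0\}$. Counting dimensions, we find that $|A''|\le|A'|+1$, and that $A''=A'$ if $b=0$. The equations for $A'$ define a smooth curve through the solution. If $A''\neq A'$, the additional $F_a$ has a non-zero derivative along this curve. If $b=0$, then $b$ has a non-zero derivative along it.

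So the solution is an end of an arc of solutions whose inequalities are strict off the support. If $b\ne0$, the price keeps its sign along a short arc. If $b=0$, there are such arcs with either sign. Only finitely many points of an arc are singular, and (S2) follows. ∎

**Theorem 9.** *A non-degenerate symmetric game has an exact symmetric equilibrium for every $r>0$. For every $p\in(0,1)$, the set of exact symmetric equilibrium pay-offs converges in the Hausdorff distance, as $r\to0$, to*
$$\big[(1-p)v_0^-+pv_1^-,\ \ (1-p)v_0^++pv_1^+\big].$$

To see the connection with imperfect monitoring, suppose that a deviation from a pure profile gains $D$ and multiplies the speed by $k>1$. The smallest tax that deters it burns $D/(k-1)$. This is the loss found by Abreu, Milgrom and Pearce (1991), with the ratio of speeds in the role of their likelihood ratio.

The proof uses the selection theorem of Fryszkowski (1983). A subset of $L^1(0,1)$ is *decomposable* if it is closed under splicing two of its elements along a measurable set. The theorem states that a lower semicontinuous correspondence from a compact metric space to the non-empty closed decomposable subsets of $L^1(0,1)$ has a continuous selection.

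*Proof.* *Step 1: the bounds.* Apply the proof of Theorem 6(i) to symmetric equilibria. The limiting path is scalar, and its derivative lies in the convex hull of the prices of solutions at its current level. Above $v_\theta^+$ these prices are positive, and they are bounded away from zero on compact sets of levels. A path starting above $v_\theta^+$ would therefore be unbounded. The same holds below $v_\theta^-$. So every limit point of $\ell^n(\theta)$ lies in $[v_\theta^-,v_\theta^+]$.

*Step 2: a correspondence of prices.* Disregard the finitely many beliefs excluded in (S1). The solutions at $(p,v)$ are the finitely many fixed points of the symmetric version of (4), and their fixed-point indices sum to one. Let $S^*(p,v)$ be the set of prices of those with non-zero index. It is non-empty. It is lower semicontinuous in $(p,v)$, because the total index in a small neighbourhood is unchanged by a small perturbation.

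Call the end $\theta$ *free* if $v_\theta^-<v_\theta^+$, and *pinned* otherwise. At a free end, choose any target $\hat v_\theta\in(v_\theta^-,v_\theta^+)$. By (S2), there are non-singular solutions at levels $s^-<\hat v_\theta<s^+$, with a positive price at $s^-$ and a negative price at $s^+$. Both levels lie in $[-M,M]$.

By the implicit function theorem, these solutions extend to continuous branches on boxes $|p-\theta|<2\eta$, $|v-s^\pm|<2\eta$. Take $\eta<\frac14$ so small that the boxes are disjoint and the prices keep their signs. Define $S(p,v)$ to be:

- the price on the branch, if $|p-\theta|\le\eta$ and $|v-s^\pm|\le\eta$;
- this price together with $S^*(p,v)$, on the rest of the box;
- $S^*(p,v)$, outside the boxes.

Then $S$ is also lower semicontinuous.

*Step 3: a fixed point.* Let $[y]$ be the point of $[-M-1,M+1]$ nearest to $y$. Put $\Lambda=(2M+1)/\underline X$ and $R=2(M+2+9\Lambda\max\{r,1\})$. Let $\mathcal U$ be the set of functions $U$ with locally absolutely continuous derivative and $|LU|\le r\Lambda$ whose tangent $\ell_U$ at $\frac12$ satisfies $|\ell_U(0)|,|\ell_U(1)|\le R$. It is convex, and compact for locally uniform convergence of $U$ and $U'$.

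The set of measurable selections of $p\mapsto S(p,[U(p)])$ is closed and decomposable in $L^1(0,1)$. It is lower semicontinuous in $U$, as one sees by choosing nearest points and using dominated convergence. So it has a continuous selection $U\mapsto\beta_U$.

Fix $\delta\in(0,\frac14)$. Map $U$ to the solution $\tilde U\in\mathcal U$ of $L\tilde U=r\beta_U$ whose tangent is specified as follows. At a free end, $\ell_{\tilde U}(\theta)=\hat v_\theta$. At a pinned end, $\ell_{\tilde U}(\theta)$ is the point of $[-R,R]$ nearest to $\ell_U(\theta)-U(|\theta-\delta|)$. By the Schauder–Tychonoff theorem, this map has a fixed point $U$. Prices are positive at level $M+1$ and negative at level $-M-1$, so:
$$U\text{ is strictly convex where }U>M+1,\text{ and strictly concave where }U<-M-1. \tag{6}$$

*Step 4: a pinned end.* Suppose that $0$ is pinned. We show that $U(\delta)=0$. If $U(\delta)<0$, then $\ell_U(0)=R$. Hence $U'(\frac12)\le0$ and $\ell_U(\frac14)\ge R/2$. Lemma 3(i) then gives $U(\frac14)>M+1$.

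The maximum of $U$ over $[\delta,\frac12]$ thus exceeds $M+1$, and it is not attained at $\delta$. By (6) it is not attained in the interior. By (6) and $U'(\frac12)\le0$, it is not attained at $\frac12$. This is a contradiction. The case $U(\delta)>0$ and the end $1$ are treated in the same way.

*Step 5: a free end.* Suppose that $0$ is free and $r\le1$. Put $I(p)=U(p)-pU'(p)$, so that $I'=-pU''$, and put $\bar p=\eta/(4R)$. By Lemma 3(i), $|U-I|\le2Rp+8\Lambda r$ for $p\le\frac12$. So for all small $r$, uniformly in $\delta$, we have $|U-I|<\eta$ on $(0,\bar p]$ and $I(\bar p)\in(s^-,s^+)$.

Now let $p$ decrease from $\bar p$. Near a point where $I=s^+$, the price is negative, so $I$ falls as $p$ falls. Near a point where $I=s^-$, it rises as $p$ falls. Hence $I$ stays in $(s^-,s^+)$, and $|U|\le M+1$ on $(0,\bar p]$. The end $1$ is treated in the same way.

*Step 6: conclusion.* By Steps 4 and 5 and (6), $|U|\le M+1$ on $[\delta,1-\delta]$. Let $\delta\to0$ along a subsequence on which the fixed points converge. Since $\beta_U$ is continuous in $U$, the limit satisfies $LU=r\beta_U$ and $|U|\le M+1$. For almost every $p$, choose measurably a solution with level $U(p)$ and price $\beta_U(p)$. By Proposition 2, this gives an exact symmetric equilibrium with pay-off $U$.

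If we treat both ends as pinned, Step 5 is not needed, and we obtain existence for every $r$. For the limit, note that $\ell_U(\theta)=\hat v_\theta$ at a free end, while $\ell_U(\theta)\to v_\theta^+=v_\theta^-$ at a pinned end by Step 1. By Lemma 3(i), a dense subset of the stated interval consists of limits of equilibrium pay-offs. Together with Step 1, this proves the theorem. ∎

As an example, take the experimentation game and suppose that each use of the risky action costs every other player $\gamma\ge0$. The solutions at $p$, with $m=m(p)$, are as follows.

| Probability of the risky action | Price | Level |
|---|---|---|
| $\alpha=0$ | $b\le-m$ | $bx_0$ |
| $0<\alpha<1$ | $b=-m$ | $-mx_0-(N-1)\alpha(m+\gamma)$ |
| $\alpha=1$ | $b\ge-m$ | $m-(N-1)\gamma+b(x_0+N)$ |

There are finitely many solutions at each level unless $m=-\gamma$, and the pure solutions with $b\ne-m$ supply (S2). So Theorem 9 applies, with
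$$v_1^-=h-(N-1)\gamma,\qquad v_1^+=\max\{h-(N-1)\gamma,\ -x_0h\},$$
$$v_0^+=0,\qquad v_0^-=\min\{0,\ (x_0+N-1)|l|-(N-1)\gamma\}.$$

Suppose that $(N-1)\gamma>(1+x_0)h$. In state 1 the game is then a prisoners' dilemma in which the risky action is strictly dominant. Patient players can nevertheless obtain $-x_0h$ there, which is close to the efficient pay-off $0$ when background information is weak. For large $\gamma$ there are also equilibria that are worse than full-information Nash play. In these, players use an action that they are almost sure is bad, in order to advance the clock.

## 7. The Scope of the Undiscounted Method

We return to general games. Let $\alpha^0$ and $\alpha^1$ be Nash equilibria of $f(\cdot,0)$ and $f(\cdot,1)$, with pay-offs $v_0$ and $v_1$. The associated full-information pay-off is $\bar u(p)=(1-p)v_0+pv_1$. The method of Bolton and Harris amounts to putting $\bar u$ in place of $u$ in Proposition 2.

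**Definition 10.** An *undiscounted profile* is a Markov profile $\xi$ such that $\xi(p)\in E(p,\bar u(p))$ for all $p$, and $\xi(p)\to\alpha^\theta$ as $p\to\theta$.

Define the Green operator by
$$G\beta(p)=\int_0^1\frac{2\min\{p,q\}(1-\max\{p,q\})}{q^2(1-q)^2}\,\beta(q)\,dq ,$$
so that $LG\beta=-\beta$ and $G\rho=8\rho$. The *undiscounted pay-off* of $\xi$ is
$$\mathbb E\int_0^\infty\big(f(\xi(p_t),p_t)-\bar u(p_t)\big)dt=-G\beta(p),\qquad \beta(q)=b(\xi(q),q,\bar u(q)).$$
In the experimentation game, these are the equilibria and pay-offs classified in Proposition 13 of Bolton and Harris (2000).

We need a description of $E$ away from exceptional points. The set $E(p,v)$ depends only on the one-shot game $\Gamma=f(\cdot,p)-v$. It is unchanged by a *shift* $\Gamma\mapsto\Gamma+cX$, where $c\in\mathbb R^N$ and $(cX)_i=c_iX$. Its graph over the space of games is semi-algebraic, and has dimension at most that of this space. Indeed, once supports are fixed, the equalities in (3) impose as many independent affine conditions on $\Gamma$ as there are variables in $(\alpha,b)$.

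Take the quotient by shifts, and decompose the graph into analytic cells (Bochnak, Coste and Roy 1998). This yields a non-zero, square-free, shift-invariant polynomial $P(\Gamma)$ with the following property. Over each of the finitely many components of $\{P\ne0\}$, the graph is a finite disjoint union of graphs of analytic functions. We call these functions *branches*.

**Definition 11.** A game is *regular* iff:

(R1) each game $f(\cdot,\theta)$ has finitely many Nash equilibria, and their pay-off vectors are distinct;

(R2) for each choice of $\alpha^0$ and $\alpha^1$, the polynomial $p\mapsto P(f(\cdot,p)-\bar u(p))$ has only simple zeros, and none at $0$ or $1$; and

(R3) on the branch through each $\alpha^\theta$, the Jacobian $J_\theta$ of the price with respect to $v$ at $(\theta,v_\theta)$ has no eigenvalue on the imaginary axis.

**Lemma 12.** *For every $X$, Lebesgue-almost every $f$ is regular.*

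*Proof.* By Harsanyi (1973), every one-shot game $\Gamma$ outside a closed null set has finitely many equilibria. Each of them continues to nearby games uniquely, smoothly and with constant support. Let $\alpha$ be one of them, let $\nu(\Gamma)$ be its pay-off, and let $D$ be the derivative of $\nu(\Gamma+cX)$ with respect to $c$ at $c=0$.

Add to each $\Gamma_i$ a function $n_i(a_{-i})$. This leaves the equilibria of all the games $\Gamma+cX$ unchanged. The difference between the pay-offs of two distinct equilibria is a non-constant affine function of $n$. So (R1) holds almost everywhere, by Fubini's theorem.

The matrix $D$ is affine in $n$. For $n_i=-\Gamma_i(\alpha_i,\cdot)$, changes in the mixed actions have no first-order effect on pay-offs, so $D$ is $X(\alpha)$ times the identity. The product of $\lambda+\lambda'$ over all ordered pairs of eigenvalues of $D$ is therefore a non-zero polynomial in $n$. Hence, for almost every $\Gamma$, no eigenvalue of $D$ lies on the imaginary axis.

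When $D$ is invertible, the map $(\Gamma,c)\mapsto\Gamma-\nu(\Gamma)+cX$ is a submersion. To obtain the direction $\Gamma'$, choose $\dot c$ with $D\dot c=d\nu(\Gamma')$ and put $\dot\Gamma=\Gamma'-\dot cX$. Now consider the pairs of games such that $P$ vanishes at one of them, or has a multiple zero on the line joining them. They form a shift-invariant set, which is null because $P$ is square-free. Its preimage under a product of two such submersions is null, and places no restriction on the shifts. Countably many such products suffice, so (R2) holds almost everywhere.

Finally, along the branch through $\alpha^\theta$ we have $\nu(f(\cdot,\theta)+bX)=v$ by (3). So $J_\theta=D^{-1}$, and (R3) follows. ∎

The next lemma extends an undiscounted profile to continuation values near $\bar u$. Constants may now depend on the profile.

**Lemma 13.** *Suppose that the game is regular or is the experimentation game, and let $\xi$ be an undiscounted profile. Then there are $\eta>0$, a Borel selection $\sigma(p,v)\in E(p,v)$ on $|v-\bar u(p)|\le\eta$, and finitely many polynomials $P_k(p,v)$ such that:*

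(a) *each $p\mapsto P_k(p,\bar u(p))$ has only simple zeros, and none at $0$ or $1$;*

(b) *at all other $p$, we have $\sigma(p,\bar u(p))=\xi(p)$, and $\sigma(p,\cdot)$ is continuous wherever no $P_k$ vanishes;*

(c) $|b(\sigma(p,v),p,v)|\le C_0\big(\rho(p)+|v-\bar u(p)|\big)$ *for some constant $C_0$.*

*Proof.* In a regular game, use the single polynomial $P(f(\cdot,p)-v)$. Given $p$, follow the branch through $\xi(p)$ on the component that contains $f(\cdot,p)-\bar u(p)$. Follow a fixed branch on each other component, and use any Borel selection elsewhere.

Near $(\theta,v_\theta)$, this rule follows the branch through $\alpha^\theta$, because $\xi(p)\to\alpha^\theta$. The price on that branch is smooth and vanishes at $(\theta,v_\theta)$. Away from these two points, the right side of (c) is bounded away from zero. This proves (c).

In the experimentation game, put $c=-m(p)$. Then $\bar u_i(p)=ph$, and $\alpha\in E(p,v)$ iff
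$$v_i\ge c\,(X(\alpha)-\alpha_i)\ \text{ whenever }\alpha_i>0,\qquad v_i\le c\,(X(\alpha)-\alpha_i)\ \text{ whenever }\alpha_i<1 .$$
For small $\eta$, the only element of $E(p,v)$ is all-safe when $p$ is near $0$, and all-risky when $c\le0$. This gives (c).

When $c>0$, $E(p,v)$ contains a pure profile. Order the players by decreasing $v_i$, and let the first $k$ experiment, where $k$ is the largest index with $v_k\ge(x_0+k-1)c$, or $0$ if there is none. The set of pure elements depends only on the signs of the functions $v_i-(x_0+k)c$. Let the *default* be its first member in a fixed order. Along $\bar u$, these functions become
$$\phi_k(p)=ph+(x_0+k)m(p),\qquad 0\le k\le N,$$
each of which is affine, negative at $0$ and positive at $1$.

Suppose that no $\phi_k$ vanishes at $p$. Then $\xi(p)$ has some number $k$ of players who surely experiment, and some number $n\ne1$ who mix. For general $v$, keep the same roles, put
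$$c\tilde X=\frac{\sum_{j\text{ mixing}}v_j-(x_0+k)c}{n-1},$$
and let each mixing player use $\alpha_i=\tilde X-v_i/c$. This defines an element of $E(p,v)$ iff $v_i-c\tilde X\le0$ for the safe and mixing players, and $v_i-c\tilde X+c\ge0$ for the risky and mixing players. These functions are affine in $(p,v)$. Along $\bar u$ they equal $-\phi_k/(n-1)$ and $-\phi_{k+n-1}/(n-1)$.

Let $\sigma$ be this profile when it belongs to $E(p,v)$, and the default otherwise. Take for the $P_k$ all the affine functions just listed. ∎

**Theorem 14.** *Suppose that the game is regular or is the experimentation game, and let $\xi$ be an undiscounted profile. Then, for all small $r$, there is an exact equilibrium $\xi^r$, with pay-off $u^r$, such that $\xi^r(p)\to\xi(p)$ for all but finitely many $p$. Moreover, $(u^r-\bar u)/r$ converges uniformly to the undiscounted pay-off of $\xi$.*

*Proof.* Let $\mathcal D=\{-rG\beta:|\beta|\le2C_0\rho\}$. Each $d\in\mathcal D$ satisfies $|d|\le16C_0r\rho$, and its first two derivatives are $O(r)$ on compact subsets of $(0,1)$. The set $\mathcal D$ is convex, and compact in the uniform norm.

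For $d\in\mathcal D$, let $\beta_d(p)$ be the price of $\sigma$ at $(p,\bar u(p)+d(p))$. By (c), $|\beta_d|\le2C_0\rho$ for small $r$. So $d\mapsto-rG\beta_d$ maps $\mathcal D$ into itself.

For small $r$ and every $d\in\mathcal D$, the function $p\mapsto P_k(p,\bar u(p)+d(p))$ has finitely many zeros. Indeed, by (a), it is strictly monotone near each zero of $P_k(\cdot,\bar u)$ and non-zero elsewhere. By (b), $d_n\to d$ therefore implies $\beta_{d_n}\to\beta_d$ almost everywhere. The map is continuous by dominated convergence, and Schauder's theorem gives a fixed point $d$.

Put $u^r=\bar u+d$ and $\xi^r(p)=\sigma(p,u^r(p))$. Then $Lu^r=r\beta_d$, so $\xi^r$ is an equilibrium by Proposition 2. The convergence of $\xi^r$ follows from (b). That of $d/r=-G\beta_d$ follows by dominated convergence. ∎

For the converse, let $W(p)$ be the set of undiscounted pay-offs at $p$ of all undiscounted profiles.

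**Theorem 15.** *Suppose that the game is regular and $K_0$ and $K_1$ are single points, or that it is the experimentation game. Then, for every $p\in(0,1)$,*
$$\frac{V(r,0,p)-\bar u(p)}{r}\to W(p)$$
*in the Hausdorff distance as $r\to0$.*

In particular, the equilibria with successive pioneers in Propositions 14 and 15 of Bolton and Harris (2000) are limits of exact discounted equilibria. Those equilibria maximize the aggregate equilibrium pay-off up to $o(r)$.

*Proof.* By Lemma 5, $K_\theta=\{v_\theta\}$. We first show that $E$ is a single smooth function near $(\theta,v_\theta)$, and that the eigenvalues of $J_\theta$ have positive real parts. In the experimentation game this is clear, since the profile is locally pure and constant.

In a regular game, every element of $E(\theta,v_\theta)$ lies on a branch. If its price were non-zero, solving $v'=b$ backwards along that branch would give further points of $K_\theta$. So every element is a Nash equilibrium with pay-off $v_\theta$, and by (R1) there is only one. The stable manifold of $v'=b$ at $v_\theta$ lies in $K_\theta$, and is therefore trivial. The assertion about eigenvalues now follows from (R3).

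By Lyapunov's theorem, there are inner products $\langle\cdot,\cdot\rangle_\theta$ and $\kappa>0$ with $\langle y,J_\theta y\rangle_\theta\ge2\kappa\|y\|_\theta^2$. Choose $\delta\in(0,\frac12)$ so that each of the two norms is at most $(1-\delta)/(2\delta)$ times the other.

Let $u$ be any equilibrium pay-off, put $d=u-\bar u$, and write $Ld=r\beta$. By Theorem 6(i), $\sup|d|\to0$ as $r\to0$, uniformly over equilibria. Near $\theta$ we have $\beta=J_\theta d+O(|d|^2+\pi)$. Away from the ends, $\beta$ is bounded and $\rho$ is bounded away from zero. So, for small $r$,
$$\langle d,\beta\rangle_0\ge\kappa\|d\|_0^2-C_1\rho\|d\|_0\quad\text{on }(0,1-\delta].$$
Since norms are convex, $L\|d\|_0\ge r(\kappa\|d\|_0-C_1\rho)$ on this interval wherever $d\ne0$. We claim that
$$\|d(p)\|_0\le8C_1r\rho(p)+\frac{p}{1-\delta}\,\|d(1-\delta)\|_0\quad\text{on }(0,1-\delta]. \tag{7}$$

Let $\Delta$ be the left side minus the right. Then $\Delta(1-\delta)\le0$, and $L\Delta\ge r\kappa\Delta$ wherever $\Delta>0$. If $\Delta(q)>0$, convexity gives $\Delta\ge\Delta(q)$ on $(0,q)$. Then $\Delta''$ exceeds a positive multiple of $1/p^2$ there, which is impossible for a bounded function. This proves (7).

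The mirror image of (7) holds on $[\delta,1)$. Evaluate (7) at $\delta$ and its mirror image at $1-\delta$. This gives
$$\|d(\delta)\|_0\le Cr+\tfrac12\|d(1-\delta)\|_1,\qquad \|d(1-\delta)\|_1\le Cr+\tfrac12\|d(\delta)\|_0 .$$
Both quantities are therefore $O(r)$. It follows that $|d|\le Cr\rho$, that $|\beta|\le C\rho$, and that $d/r=-G\beta$.

Since $B$ has closed graph, Fatou's lemma now gives, for every vector $\lambda$ and every sequence of equilibria with $r\to0$,
$$\limsup\ \lambda\cdot d(p)/r\le G\psi_\lambda(p),\qquad \psi_\lambda(q)=\max\{-\lambda\cdot b:b\in B(q,\bar u(q))\}.$$
Every Borel selection of $E(\cdot,\bar u)$ is an undiscounted profile, because $E(\theta,v_\theta)$ is a single point. So $W(p)$ is the integral of an integrably bounded, compact-valued correspondence. By Aumann (1965), it is compact and convex, with support function $G\psi_\lambda(p)$. Every limit point of $d(p)/r$ therefore lies in $W(p)$. Theorem 14 gives the reverse inclusion. ∎

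Finally, we show that the clock produces exact equilibria without any symmetry. Its presence can be detected in a single one-shot game.

**Proposition 16.** *Suppose that the game is regular, and that $B(0,v_0)$ contains some $\hat b\ne0$. Then, for every small $T>0$ and all sufficiently small $r$, there is an exact equilibrium whose pay-off at each fixed $p$ is*
$$\bar u(p)-(1-p)T\hat b+O(T^2+r).$$
*The corresponding statement holds for state $1$.*

*Proof.* Take an undiscounted profile that follows the branches through $\alpha^0$ and $\alpha^1$ near the ends. Let $\sigma$ be as in Lemma 13, with $\eta$ small. Put $q=p_0(T)$, and take $r$ so small that $q\le r\le T$ and $q<\eta$. For $p\in[q,\eta]$, replace $\sigma$ by the branch whose price at $(0,v_0)$ is $\hat b$.

The continuity in (b) is preserved. Also (c) holds with $\chi=\min\{1,\rho/\rho(q)\}$ in place of $\rho$, and with a constant $C_0$ independent of $T$ and $r$. The function $G\chi$ is symmetric about $\frac12$, and for $p\le\frac12$,
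$$0\le(G\chi)'(p)\le8\int_p^{1/2}\frac{\chi(s)}{s^2}\,ds\le C\min\Big\{\frac1p,\frac1{\sqrt{pq}}\Big\}.$$
Integrating, and using $\log(1/q)\le1+T/(2r)$, we obtain $G\chi(q)\le C$ and $rG\chi\le CT\chi$.

Now repeat the proof of Theorem 14 on the set $\{-rG\beta:|\beta|\le2C_0\chi\}$. Its elements satisfy $|d|\le CT\chi$, and $d'=O(T)$ on compact sets. So for small $T$ we obtain an exact equilibrium with pay-off $u=\bar u+d$, where $d=O(r)$ at $q$ and at $1-q$.

For clock readings in $[0,T]$, the price is $\hat b+O(T+\pi)$ on the side of state $0$, and $O(T+\pi)$ on the other side. Lemma 3(ii) and (iii) at $x=T$ then give
$$\ell(0)=v_0-T\hat b+O(T^2+r),\qquad \ell(1)=v_1+O(T^2+r).$$
Lemma 3(i) completes the proof. ∎

Consider again the example of Section 6 with $(N-1)\gamma>(1+x_0)h$. The all-safe profile belongs to $E(1,v_1)$, with strict incentives and a non-zero price. This property survives all small changes in $f$, symmetric or not, as do the dominant actions under full information. So, for almost every game in an open set, $\bar u$ is unique and yet some exact equilibrium pay-offs stay bounded away from it as $r\to0$.

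## 8. Conclusion

The one-shot games of Bolton and Harris describe patient play in two-state Brownian learning games with background information, provided that they are solved at every continuation value and not only at the full-information value. The prices that they generate determine the sets $K_0$ and $K_1$. When these sets are single points, the undiscounted method generically gives the whole equilibrium pay-off set to first order. When they are not, a belief that has ceased to matter for pay-offs can still support cooperation or waste.

One gap remains. For asymmetric equilibria we have reached the whole of $K(p)$ only with $Cr$-equilibria, and we do not know whether exact equilibria reach all of it in almost every game. Our results also do not cover more than two states, or action profiles that stop learning altogether.
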